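\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theoremA}{Theorem}
\newtheorem{lemmaA}{Lemma}
\newtheorem{corollaryA}{Corollary}
\newtheorem{definitionA}{Definition}
\newtheorem{exampleA}{Example}

\newcommand{\M}{\widehat{K}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Ex}{\mathrm{Exact}}
\newcommand{\Cl}{\mathrm{Closed}}
\newcommand{\Pk}{\mathrm{Peak}}
\newcommand{\Mt}{\mathrm{Meet}}
\newcommand{\In}{\mathrm{Incl}}
\newcommand{\Oc}{\mathrm{Occ}}

\begin{document}
\title{Cutoffs And Undecidability For Full Models Of Logic Of Correlated Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logic of correlated knowledge is decidable once the finitely many observations and results have been listed. We ask how much the observations that a formula does not mention can matter. Results are taken from a finite lattice and composed by joins. Formulas without atomic propositions are evaluated in full models, which contain all states with the greatest total result. We prove that truth for all finite enlargements of the observation sets is undecidable exactly when the lattice is not distributive, there are at least three agents, and the sets of at least two agents may be enlarged. In that case the problem is \(\Pi^0_1\)-complete, already at modal depth four. In all other cases there is a computable cutoff. For a distributive lattice, one additional observation per agent is enough.

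\keywords{Logic of correlated knowledge, full model, cutoff, distributive lattice, decidability, domino problem.}
\end{abstract}

\section*{Introduction}

In logic of correlated knowledge (LCK), due to Baltag and Smets \cite{BS}, a state assigns a result to every joint observation. A group of agents sees only compositions of these results, taken over everything that the other agents might observe. Giedra and Alonderis \cite{GA} present a sequent calculus and a proof search procedure for LCK. The procedure has to be initialised with the complete list of the observations of each agent.

A formula usually mentions only a few observations, and one may not know how many others there are. Can we decide whether the formula holds however many there are? Is there a \emph{cutoff}, that is, a number of unmentioned observations beyond which no new formula is refuted? We study these questions for full models, in which the agents know the total result and what they observe, and nothing else.

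Our main result is a complete answer for all finite lattices of results and formulas without atomic propositions. If the lattice is distributive, the unmentioned observations of each agent can be merged into one. There are also computable cutoffs for two agents, and for the case where only one agent has unmentioned observations. In every remaining case the problem is undecidable. The reason is that in a non-distributive lattice a group can tell whether a certain result comes from one observation or has been composed from several. This lets a formula single out observations for which it has no names, and describe a graph on them. For comparison, we show that validity over \emph{arbitrary} models has a computable cutoff for every finite lattice, when all observation sets may be enlarged.

The decision procedure of \cite{GA} concerns fixed observation sets, and we know of no earlier treatment of the uniform problem. Full models are analogous to the full and hypercube systems of Lomuscio, van der Meyden and Ryan \cite{LMR}, whose logic of individual knowledge is decidable. Cutoffs for the number of agents have been studied by Kouvaros and Lomuscio \cite{KL}. Our states and local states are special cases of the monoid-valued relations and marginals of Atserias and Kolaitis \cite{AK}, and the distributive case uses the familiar natural join of such relations. Three-dimensional modal logics are well known to be undecidable \cite{Maddux,HHK}. Those results encode structures by propositional variables, which our formulas do not have. We reduce from the periodic domino problem of Gurevich and Koryakov \cite{GK}.

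Section \ref{sec:lck} recalls the logic, and section \ref{sec:main} states the results. The cutoffs for full models are proved in section \ref{sec:cut}. Section \ref{sec:def} constructs the formulas that are used in the proof of undecidability in section \ref{sec:und}. Arbitrary models are treated in section \ref{sec:arb}.

\section{Logic of correlated knowledge}
\label{sec:lck}

\subsection{Syntax}

Let \(N\) be a finite nonempty set of agents, \(R\) a finite set of results, and \(\vec O=(O_x)_{x\in N}\) a tuple of nonempty sets of observations. These sets are finite unless we say otherwise. For \(I\subseteq N\), the set of joint observations of \(I\) is \(O_I=\prod_{x\in I}O_x\). The restriction of a tuple \(o\) to \(I\) is written \(o_I\).

\begin{definitionA}[Formulas]
The formulas over \(\vec O\) are given by
\[
A::=p\mid e^r\mid\neg A\mid A\wedge A\mid A\vee A\mid A\rightarrow A\mid K_IA,
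\]
where \(p\) is an atomic proposition, \(I\subseteq N\), \(e\in O_I\) and \(r\in R\). A formula without atomic propositions is called \emph{observational}.
\end{definitionA}

We write \(\M_I\) for \(\neg K_I\neg\), and \(K_{xy}\) for \(K_{\{x,y\}}\). The expression \([x{:}k]\) stands for the result of observation \(k\) of agent \(x\). Likewise, \([x{:}k,y{:}l]\) stands for the result of the joint observation \((k,l)\) of \(\{x,y\}\). A condition such as \([x{:}k]\le r\) abbreviates the disjunction of the corresponding atoms.

\subsection{Semantics}

Throughout, \(R\) is a finite lattice with bounds \(\bot\ne\top\), and the composition operation \(\Sigma\) of \cite{GA} is the join. We put \(\dn v=\{u\in R:u\le v\}\). Functions into \(R\) are ordered pointwise. A \emph{state} is a function \(s:O_N\rightarrow R\), and its local states are
\[
s_I(e)=\bigvee\{s(o):o\in O_N,\ o_I=e\}\qquad(e\in O_I).
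\]
We write \(s\sim_It\) if \(s_I=t_I\). The element \(s_\emptyset\) is the \emph{total result} of \(s\).

\begin{definitionA}[Correlation model]
A correlation model is a nonempty set of states with a common total result, together with a valuation of atomic propositions. The atom \(e^r\), where \(e\in O_I\), is true at \(s\) iff \(s_I(e)=r\). The formula \(K_IA\) is true at \(s\) iff \(A\) is true at all states \(t\sim_Is\) of the model.
\end{definitionA}

Lattices are the natural setting for models that contain all states with a given total result. In \cite{GA} it is required that \(\Sigma\{\Sigma X_k\}_k=\Sigma\bigcup_kX_k\) for pairwise disjoint sets \(X_k\). It is also required that, in a model, \(\sim_N\) is equality and \({\sim_J}\subseteq{\sim_I}\) for \(I\subseteq J\). Suppose that \(\Sigma\) is total and that there are at least three agents \(a,b,c\). Suppose also that for every \(\vec O\) the two conditions on models hold among all states with the same total result.

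The constant states \(r\) and \(\Sigma\{r\}\) have the same local states, so \(\Sigma\{r\}=r\). For nonempty \(X,Y\subseteq R\), let \(s(0,0,\cdot)\) and \(s(0,1,\cdot)\) have ranges \(X\) and \(Y\). Let \(t\) have the constant values \(\Sigma X\) and \(\Sigma Y\) there, and let \(s(1,\cdot,\cdot)=t(1,\cdot,\cdot)\) have range \(R\). Then \(s\sim_{ab}t\), hence \(s\sim_at\), and so \(\Sigma(X\cup Y)=\Sigma\{\Sigma X,\Sigma Y\}\). Thus \(\Sigma\) is the join of a finite lattice with least element \(\Sigma\emptyset\).

\subsection{Dependence on the observation sets}

\begin{exampleA}
Let \(N=\{a,b\}\). If \(|O_a|=1\), then \(K_ap\rightarrow K_\emptyset p\) is valid, because \(s_a\) is just the total result. If \(|O_a|=2\), it is refuted on two states whose local states for \(a\) are \((\top,\bot)\) and \((\bot,\top)\).
\end{exampleA}

The rules of the calculus of \cite{GA} that involve observations apply only to sequents that already contain an atom \(e^r\). Derivability of this formula is therefore independent of \(\vec O\). So the calculus, with its side conditions as printed, cannot be sound and complete in both cases. We do not use it below. Decidability for fixed \(\vec O\) is not affected, since there are only finitely many states.

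\section{Full models and the uniform truth problem}
\label{sec:main}

\begin{definitionA}[Full model]
The full model \(F(\vec O)\) consists of all states \(s\) with \(s_\emptyset=\top\). An observational formula holds in \(F(\vec O)\) if it is true at all of these states.
\end{definitionA}

The states with another total result \(r\) form the full model over the lattice \(\dn r\), so nothing is lost by choosing \(\top\).

\begin{definitionA}[Uniform truth and cutoff]
Fix \(R\), \(N\) and \(P\subseteq N\). Let \(\vec D=(D_x)_{x\in N}\) be finite nonempty sets of \emph{named} observations. A \(P\)-extension of \(\vec D\) is a tuple of finite sets \(O_x\supseteq D_x\) with \(O_x=D_x\) for \(x\notin P\). The elements of \(O_x\setminus D_x\) are \emph{unnamed}.

The problem \(\mathrm{UT}(R,N,P)\) takes explicitly listed sets \(\vec D\) and an observational formula \(A\) over \(\vec D\). It asks whether \(A\) holds in \(F(\vec O)\) for every \(P\)-extension \(\vec O\). A number \(k\) is a \emph{cutoff} for the input if it suffices to check the \(P\)-extensions with at most \(k\) unnamed observations per agent.
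\end{definitionA}

\begin{exampleA}
Let \(R\) consist of \(\bot\), \(\top\) and three incomparable elements \(r_1,r_2,r_3\). Let \(N=\{a,b\}\), \(D_a=\{0\}\) and \(D_b=\{0,1\}\). The formula
\[
[a{:}0]=\bot\ \wedge\ K_a\,([b{:}1]\neq r_1)
\]
is false everywhere in the full model if \(a\) has at most one unnamed observation. With two unnamed observations it is true when \(s_a=(\bot,r_2,r_3)\).
\end{exampleA}

\begin{theoremA}[Classification]\label{thm:main}
Let \(R\) be a finite lattice with at least two elements, and let \(P\subseteq N\). The following holds for \(\mathrm{UT}(R,N,P)\).
\begin{enumerate}
\item If \(R\) is distributive, then \(1\) is a cutoff.
\item If \(|N|=2\), then \(|R|\) is a cutoff.
\item If \(|P|\le1\), then a cutoff can be computed from the input.
\item If \(R\) is not distributive, \(|N|\ge3\) and \(|P|\ge2\), then the problem is \(\Pi^0_1\)-complete, already for formulas of modal depth four.
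\end{enumerate}
Thus the problem is decidable in cases 1--3. In case 4 there is no computable cutoff, and no sound and complete recursively enumerable proof system.
\end{theoremA}

\begin{corollaryA}[Complexity for constant cutoffs]\label{cor:pspace}
In cases 1 and 2, if \(|N|\ge2\), the problem \(\mathrm{UT}(R,N,P)\) is PSPACE-complete.
\end{corollaryA}

\begin{theoremA}[Cutoff for arbitrary models]\label{thm:arb}
Let \(R\) be a finite lattice and let \(A\) be a formula over \(\vec D\), possibly with atomic propositions. Let \(\Phi\) consist of the subformulas of \(A\) and all atoms \(e^r\) over \(\vec D\). If \(A\) is satisfiable in a correlation model over some \(N\)-extension of \(\vec D\), then it is satisfiable in one with at most \(1+2^{|N|+|\Phi|+1}\) unnamed observations per agent.
\end{theoremA}

The remaining sections contain the proofs.

\section{Proof of the cutoffs for full models}
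\label{sec:cut}

By a bisimulation we mean a relation between two full models that preserves the atoms over \(\vec D\) and has the back and forth properties for every \(\sim_I\). Related states satisfy the same observational formulas over \(\vec D\). Since \(\sim_\emptyset\) is universal, a nonempty bisimulation involves all states of both models.

\begin{lemmaA}[Merging of observations]\label{lem:merge}
Let \(R\) be distributive and let \(O_x\supseteq D_x\) be possibly infinite sets. Let \(h:O_x\rightarrow O'_x\) be the quotient maps that fix the named observations and merge the unnamed ones. Then \(F(\vec O)\) and \(F(\vec O')\) are bisimilar.
\end{lemmaA}
\begin{proof}
Apply \(h\) to tuples coordinatewise, and put \((hs)(o')=\bigvee\{s(o):h(o)=o'\}\). Then
\[
(hs)_I(e')=\bigvee\{s_I(e):h(e)=e'\}.
\]
So \(s\mapsto hs\) preserves the atoms over \(\vec D\) and the relations \(\sim_I\). For the back property, let \(t'\sim_Ihs\) and define \(t(o)=s_I(o_I)\wedge t'(h(o))\). By distributivity and the surjectivity of \(h\),
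\begin{align*}
t_I(e)&=s_I(e)\wedge t'_I(h(e))=s_I(e)\wedge(hs)_I(h(e))=s_I(e),\\
(ht)(o')&=(hs)_I(o'_I)\wedge t'(o')=t'_I(o'_I)\wedge t'(o')=t'(o').
\end{align*}
Hence \(t\sim_Is\) and \(ht=t'\). \qed
\end{proof}

\begin{lemmaA}[Two agents]\label{lem:two}
Let \(N=\{a,b\}\). Suppose that the extensions \(\vec O\) and \(\vec O'\) satisfy \(\min(|O_x\setminus D_x|,|R|)=\min(|O'_x\setminus D_x|,|R|)\) for both agents \(x\). Then \(F(\vec O)\) and \(F(\vec O')\) are bisimilar.
\end{lemmaA}
\begin{proof}
Call two local states of an agent \emph{alike} if they agree on the named observations and take the same set of values on the unnamed ones. By the assumption, every local state of an agent in one model is alike to one in the other. Relate \(s\) and \(s'\) if they agree on \(D_a\times D_b\) and their local states are alike for both agents. This relation preserves atoms.

Let \(t\in F(\vec O)\), and let \(\alpha:O'_a\rightarrow R\) and \(\beta:O'_b\rightarrow R\) be alike to \(t_a\) and \(t_b\). Put \(t'(i,j)=t(i,j)\) if \(i\) and \(j\) are both named, and \(t'(i,j)=\alpha(i)\wedge\beta(j)\) otherwise. Clearly \(t'_a\le\alpha\).

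Given \(i'\in O'_a\), choose \(i\in O_a\) with \(t_a(i)=\alpha(i')\), where \(i=i'\) if \(i'\) is named and \(i\) is unnamed otherwise. For each \(j\in O_b\), choose \(j'\in O'_b\) with \(\beta(j')=t_b(j)\) in the same way. Then \(t(i,j)\le t'(i',j')\), and so \(\alpha(i')\le t'_a(i')\). Thus \(t'_a=\alpha\), and by symmetry \(t'_b=\beta\). In particular, \(t\) and \(t'\) are related.

Now let \(s\) and \(s'\) be related and \(t\sim_Is\). For \(I=\{a\}\), use this construction with \(\alpha=s'_a\). For \(I=\{b\}\), use it with \(\beta=s'_b\). For \(I=\emptyset\) any choice will do, and \(I=N\) is trivial. The back property is symmetric. \qed
\end{proof}

The next lemma is the usual threshold argument for monadic logic.

\begin{lemmaA}[One agent with unnamed observations]\label{lem:one}
Let \(P=\{a\}\), and let \(q\) be the number of functions \(D_{N\setminus\{a\}}\rightarrow R\). Then \(q^{d+1}\) is a cutoff for formulas of modal depth \(d\).
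\end{lemmaA}
\begin{proof}
A state assigns one of \(q\) possible \emph{rows} to each observation of \(a\). Write \(s\equiv_ds'\) if the named observations have the same rows in \(s\) and \(s'\) and, for each row, the numbers of unnamed observations with that row are equal or both at least \(q^d\). Such states satisfy the same atoms.

Let \(s\equiv_{d+1}s'\) and \(t\sim_Is\). The unnamed observations with a given \(s\)-row fall into \(q\) classes according to their \(t\)-rows. We divide the unnamed observations with that \(s'\)-row into corresponding classes. If the two sets have equal size, we copy the class sizes. Otherwise both sets have at least \(q^{d+1}\) elements, so some class has at least \(q^d\) elements. We then copy the class sizes truncated at \(q^d\), and put the remaining observations into that large class.

Together with the named rows of \(t\), this defines a state \(t'\equiv_dt\). The same pairs of rows occur for \((s,t)\) and for \((s',t')\). The conditions \(t_I=s_I\) and \(t_\emptyset=\top\) depend only on this set of pairs, so \(t'\) is in the full model and \(t'\sim_Is'\).

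By induction, \(\equiv_d\) preserves formulas of depth \(d\). Deleting surplus observations turns any state into an \(\equiv_d\)-equivalent state with at most \(q\cdot q^d\) unnamed observations. \qed
\end{proof}

The case \(P=\emptyset\) is trivial, so parts 1--3 of Theorem \ref{thm:main} are proved.

\begin{proof}[of Corollary \ref{cor:pspace}]
With a constant cutoff, states have polynomial size, and a formula can be evaluated recursively in polynomial space.

For hardness, take a closed quantified Boolean formula \(Q_1X_1\ldots Q_kX_k\,\varphi\). Let \(D_a=D_b=\{0,\ldots,k\}\), and give each other agent one named observation. Let \(a_l\) and \(b_l\) be the atoms \([a{:}l]=\top\) and \([b{:}l]=\top\).

For every state \(s\) and every \(L\subseteq\{1,\ldots,k\}\), there is \(t\sim_as\) at which, among \(b_1,\ldots,b_k\), exactly those with index in \(L\) are true. Indeed, put \(t(o)=s_a(o_a)\) if \(o_b\in L\cup\{0\}\), and \(t(o)=\bot\) otherwise. The same holds with \(a\) and \(b\) exchanged.

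Let \(B_i=\bigwedge_{1\le l<i}(a_l\leftrightarrow b_l)\) and \(A_k=\varphi(a_1,\ldots,a_k)\), and put
\[
A_{i-1}=\begin{cases}\M_a(B_i\wedge\M_b(B_i\wedge A_i))&\text{if }Q_i=\exists,\\ K_a(B_i\rightarrow K_b(B_i\rightarrow A_i))&\text{if }Q_i=\forall.\end{cases}
\]
The two steps preserve \(a_1,\ldots,a_{i-1}\) and allow either value of \(a_i\). So \(A_0\) has, at every state, the truth value of the quantified formula. \qed
\end{proof}

\section{Definability over non-distributive lattices}
\label{sec:def}

In this section \(R\) is not distributive.

\subsection{Flat families of results}

Let \(J\) be the set of join-irreducible elements of \(R\), with \(\bot\notin J\). We use two standard facts about finite lattices. Every element is the join of the elements of \(J\) below it. The lattice \(\dn v\) is distributive iff, for all \(u,u'\le v\) and \(j\in J\), the inequality \(j\le u\vee u'\) implies \(j\le u\) or \(j\le u'\).

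\begin{definitionA}[Exact and flat families]
A family \(U:X\rightarrow R\) is \emph{exact} if every \(j\in J\) with \(j\le\bigvee U\) lies below some member \(U(o)\). It is \emph{flat} if every family \(V\le U\) is exact.
\end{definitionA}

In particular, the pair \((v,v)\) is flat iff \(\dn v\) is distributive. Subfamilies of a flat family are flat. The first part of the next lemma is a variant of the fact that standard elements of a lattice are closed under joins \cite{GS}.

\begin{lemmaA}[Negligible results]\label{lem:neg}
For every \(v\in R\) there is \(\tau_v\le v\) with the following properties.
\begin{enumerate}
\item For \(u\le v\), the pair \((v,u)\) is flat iff \(u\le\tau_v\).
\item If \(V:X\rightarrow\dn v\) is exact and \(Z:X\rightarrow\dn\tau_v\), then \(V\vee Z\) is exact.
\item A family \(U:X\rightarrow\dn v\) with \(U(p)=v\) is flat iff \(U(o)\le\tau_v\) for all \(o\ne p\).
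\end{enumerate}
\end{lemmaA}
\begin{proof}
1. The set of \(u\le v\) for which \((v,u)\) is flat contains \(\bot\) and is closed downwards. We show that it is closed under joins, and let \(\tau_v\) be its greatest element.

Let \(u_1\) and \(u_2\) belong to the set, \(v'\le v\) and \(u'\le u_1\vee u_2\). The pair \((u_1,u_2)\) is exact, so \(u'=(u'\wedge u_1)\vee(u'\wedge u_2)\). Let \(j\in J\) and \(j\le v'\vee u'\). Flatness of \((v,u_2)\) gives \(j\le u'\wedge u_2\) or \(j\le v'\vee(u'\wedge u_1)\). In the second case, flatness of \((v,u_1)\) gives \(j\le v'\) or \(j\le u'\wedge u_1\). So \((v',u')\) is exact.

2. Since \(R\) is finite, \(\bigvee Z=Z(o_1)\vee\ldots\vee Z(o_k)\) for some \(o_1,\ldots,o_k\). Let \(j\in J\) and \(j\le\bigvee V\vee\bigvee Z\). Using part 1 to remove the terms \(Z(o_i)\) one at a time, we get \(j\le Z(o_i)\) for some \(i\), or \(j\le\bigvee V\). In the last case \(j\) lies below a member of \(V\).

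3. If \(U\) is flat, then so is each pair \((v,U(o))\) with \(o\ne p\), and part 1 applies. Conversely, every family below \(U\) is the join of a family that equals \(\bot\) outside \(p\) and a family with values in \(\dn\tau_v\). It is exact by part 2. \qed
\end{proof}

Fix a minimal element \(w\) such that \(\dn w\) is not distributive, and put
\[
\tau=\tau_\top,\qquad\theta=\tau_w.
\]
The pair \((w,w)\) is not flat, while \((w,w\wedge\tau)\le(\top,\tau)\) is flat. Hence
\begin{equation}\label{eq:theta}
\theta<w,\qquad w\wedge\tau\le\theta.
\end{equation}

\begin{lemmaA}[Flat families have a peak]\label{lem:peak}
A family \(U\) with join \(w\) is flat iff there is \(p\) such that \(U(p)=w\) and \(U(o)\le\theta\) for all \(o\ne p\). In particular, \(u\vee\theta=w\) implies \(u=w\).
\end{lemmaA}
\begin{proof}
By Lemma \ref{lem:neg}(3), it suffices to show that a flat family with join \(w\) has a member equal to \(w\). Suppose that it has none. Then every \(\dn U(o)\) is distributive, by the minimality of \(w\).

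Let \(u,u'\le w\), \(j\in J\) and \(j\le u\vee u'\). Since \(U\) is exact, \(u=\bigvee_o(u\wedge U(o))\), and likewise for \(u'\). So the family
\[
V(o)=(u\wedge U(o))\vee(u'\wedge U(o))\le U(o)
\]
has join \(u\vee u'\). It is exact, so \(j\le V(o)\) for some \(o\). Distributivity of \(\dn U(o)\) gives \(j\le u\) or \(j\le u'\). Thus \(\dn w\) is distributive, a contradiction.

For the last statement, the pair \((u,\theta)\le(w,\theta)\) is flat and has join \(w\), and \(\theta\ne w\). \qed
\end{proof}

\subsection{Formulas about unnamed observations}

Let \(N=\{a,b,c\}\) and \(D_a=D_b=D_c=D=\{0,\ldots,m\}\), where \(m\ge2\). We work in \(F(\vec O)\) for arbitrary sets \(O_x\supseteq D\), which may be infinite.

The letters \(x,y,z\) denote the three agents in any order, and arguments of a state are written in that order. The functions \(s(\cdot,\cdot,l)\) are the \emph{layers} of \(s\). For a state \(s\) we put
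\[
U_l=s_{xy}(\cdot,l):O_x\rightarrow R.
\]

Given functions \(f_1,\ldots,f_m\le s_{xy}\), let \(t\) have the layers \(s_{xy},f_1,\ldots,f_m\) at \(0,1,\ldots,m\), and \(\bot\) at the unnamed observations of \(z\). Then \(t\in F(\vec O)\) and \(t\sim_{xy}s\). We call \(t\) the \emph{layering} by \(f_1,\ldots,f_m\). Layers and entries that we do not specify are \(\bot\).

\begin{lemmaA}[Definability of exactness]\label{lem:exact}
For \(k\in D\), the formula
\[
\Ex_{xy}(k):=\bigwedge_{j\in J}\bigl([y{:}k]\ge j\rightarrow\M_{xy}\,([y{:}k,z{:}1]=j)\bigr)
\]
is true at \(s\) iff \(U_k\) is exact.
\end{lemmaA}
\begin{proof}
We have \(s_y(k)=\bigvee U_k\). If \(t\sim_{xy}s\) and \(\bigvee_ot(o,k,1)=j\), then by join-irreducibility \(j=t(o,k,1)\le U_k(o)\) for some \(o\). Conversely, if \(j\le U_k(o)\), then the layering with \(f_1(o,k)=j\) satisfies \([y{:}k,z{:}1]=j\). \qed
\end{proof}

Atoms cannot say that the unnamed observations of an agent have the result \(\bot\). The next formula says that their results are negligible, which will be enough.

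\begin{definitionA}[Closed agent]
Agent \(y\) is \emph{closed} in \(s\) if \(s_y(0)=\top\) and \(s_y(l)\le\tau\) for all unnamed \(l\).
\end{definitionA}

Agent \(z\) is closed in every layering. By (\ref{eq:theta}), if \(y\) is closed in \(s\), then every entry \(s(o,l,i)\le w\) with unnamed \(l\) is at most \(\theta\).

\begin{lemmaA}[Definability of closedness]\label{lem:closed}
Agent \(y\) is closed in \(s\) iff \(s\) satisfies
\[
\Cl_y:=[y{:}0]=\top\ \wedge\ K_y\Bigl(\bigwedge_{l=1}^m[x{:}1,y{:}l]=\bot\rightarrow\Ex_{yx}(1)\Bigr).
\]
\end{lemmaA}
\begin{proof}
Let \(U\) be \(s_y\) with the values at \(1,\ldots,m\) replaced by \(\bot\). If \(t\sim_ys\) satisfies the antecedent, then \(t_{xy}(1,\cdot)\le U\). Every \(V\le U\) arises in this way: put \(t(0,l,0)=s_y(l)\) and \(t(1,l,0)=V(l)\). So the second conjunct says that \(U\) is flat. Now apply Lemma \ref{lem:neg}(3) with \(v=\top\). \qed
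\end{proof}

For \(k\in Q\subseteq\{1,\ldots,m\}\), let \(\Pk_{xy}(k,Q)\) be the formula
\[
[y{:}k]=w\ \wedge\bigwedge_{l\in Q}[y{:}l]\le w\ \wedge\ K_{xy}\Bigl(\bigwedge_{l\in D\setminus Q}[y{:}l,z{:}1]=\bot\rightarrow\Ex_{xz}(1)\Bigr).
\]

\begin{lemmaA}[Definability of a single observation]\label{lem:pk}
Let \(y\) be closed in \(s\). Then \(s\models\Pk_{xy}(k,Q)\) iff \(s_y(l)\le w\) for all \(l\in Q\) and there is \(p\in O_x\) such that
\[
U_k(p)=w,\qquad U_l(o)\le\theta\quad\text{for all }l\in Q\text{ and }o\ne p.
\]
This \(p\) is unique, and we call it the peak of \(U_k\).
\end{lemmaA}
\begin{proof}
Suppose that the formula is true. Take families \(V_l\le U_l\) for \(l\in Q\). The layering with \(f_1(\cdot,l)=V_l\) satisfies the antecedent, so the family \(\bigvee_{l\in Q}V_l\) is exact. In particular, \(U_k\) is flat, and Lemma \ref{lem:peak} gives \(p\) with \(U_k(p)=w\). Let \(l\in Q\), \(o\ne p\), \(v\le w\) and \(u\le U_l(o)\). The family with \(v\) at \(p\), \(u\) at \(o\) and \(\bot\) elsewhere has the above form. So \((w,U_l(o))\) is flat, and \(U_l(o)\le\theta\).

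Conversely, under the stated conditions the first two conjuncts hold, and the family \(U=\bigvee_{l\in Q}U_l\) is flat by Lemma \ref{lem:peak}. Let \(t\sim_{xy}s\) satisfy the antecedent. Then \(t_{xz}(\cdot,1)=V\vee Z\), where
\[
V=\bigvee_{l\in Q}t(\cdot,l,1),\qquad Z=\bigvee_{l\in O_y\setminus D}t(\cdot,l,1).
\]
Here \(V\le U\) is exact, and the values of \(Z\) are at most \(\tau\), because \(y\) is closed. So \(V\vee Z\) is exact by Lemma \ref{lem:neg}(2). \qed
\end{proof}

\begin{lemmaA}[Definability of overlap]\label{lem:meet}
Let \(s_y(1),s_y(2)\le w\). The formula
\[
\Mt_{xy}:=\M_{xy}\bigl(\Cl_z\wedge\Pk_{xz}(1,\{1\})\wedge[y{:}1,z{:}1]=w\wedge[y{:}2,z{:}1]\not\le\theta\bigr)
\]
is true at \(s\) iff there is \(p\) with \(U_1(p)=w\) and \(U_2(p)\not\le\theta\).
\end{lemmaA}
\begin{proof}
Let \(t\) be a witness, and let \(p\) be the peak of \(t_{xz}(\cdot,1)\). All entries \(t(o,l,1)\) with \(o\ne p\) are at most \(\theta\). Hence \(t(p,2,1)\not\le\theta\) and \(t(p,1,1)\vee\theta=w\). By Lemma \ref{lem:peak}, \(t(p,1,1)=w\). Since \(t(p,l,1)\le U_l(p)\), the observation \(p\) is as required.

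Conversely, the layering with \(f_1(p,1)=U_1(p)\) and \(f_1(p,2)=U_2(p)\) is a witness. \qed
\end{proof}

For \(Q\subseteq\{1,\ldots,m\}\) and \(k\in\{1,\ldots,m\}\setminus Q\), put \(\In_{xy}(k,Q):=K_{xy}(B\rightarrow\Mt_{xz})\), where
\begin{align*}
B:={}&\Cl_z\ \wedge\ [z{:}1]\le w\ \wedge\ [z{:}2]\le w\ \wedge\ [z{:}2]\not\le\theta\\
&\wedge\bigwedge_{l\in D\setminus\{k\}}[y{:}l,z{:}2]=\bot\ \wedge\bigwedge_{l\in Q}\ \bigwedge_{i\in D\setminus\{1\}}[y{:}l,z{:}i]=\bot.
\end{align*}
Up to negligible results, \(B\) says that layer 1 contains all the families \(U_l\) with \(l\in Q\), and that layer 2 is a nonempty part of \(U_k\).

\begin{lemmaA}[Definability of inclusion]\label{lem:incl}
Let \(y\) be closed in \(s\), and let \(s_y(l)\le w\) for all \(l\in Q\cup\{k\}\). Then \(s\models\In_{xy}(k,Q)\) iff, for all \(p\in O_x\),
\begin{equation}\label{eq:incl}
U_k(p)\not\le\theta\quad\text{implies}\quad\bigvee_{l\in Q}U_l(p)=w.
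\end{equation}
\end{lemmaA}
\begin{proof}
Suppose that the formula is true and \(U_k(p)\not\le\theta\). Define \(t\) by
\[
t(\cdot,l,1)=U_l\ \ (l\in Q),\qquad t(\cdot,l,0)=U_l\ \ (l\in O_y\setminus Q),\qquad t(p,k,2)=U_k(p).
\]
Then \(t\sim_{xy}s\) and \(t_z(0)\ge s_y(0)=\top\), and \(t\) satisfies \(B\). By Lemma \ref{lem:meet} there is \(p'\) with \(t_{xz}(p',1)=w\) and \(t_{xz}(p',2)\not\le\theta\). The second condition forces \(p'=p\), and the first then gives (\ref{eq:incl}).

Conversely, assume (\ref{eq:incl}), and let \(t\sim_{xy}s\) satisfy \(B\). Both \(y\) and \(z\) are closed in \(t\). Some entry \(t(p,l,2)\le w\) is not below \(\theta\). Its index \(l\) must be named, and so \(l=k\) by \(B\). Thus \(U_k(p)\not\le\theta\), and (\ref{eq:incl}) gives
\[
\bigvee_{l\in Q}\ \bigvee_{i\in O_z}t(p,l,i)=w.
\]
The terms with named \(i\ne1\) are \(\bot\), and those with unnamed \(i\) are at most \(\theta\). By Lemma \ref{lem:peak}, the terms with \(i=1\) have join \(w\). Since \(t_z(1)\le w\), we get \(t_{xz}(p,1)=w\). Also \(t_{xz}(p,2)\not\le\theta\), so \(t\models\Mt_{xz}\). \qed
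\end{proof}

\subsection{The graph of a state}

From now on, arguments of states are written in the order \(a,b,c\), so layers are indexed by the observations of \(c\).

\begin{definitionA}[Graph of a state]
Put \(g(o,o')=s_{ab}(o,o')\wedge w\). The left vertices of the bipartite graph \(G(s)\) are the \(o\in O_a\) with \(\bigvee_{o'}g(o,o')=w\). Its right vertices are the \(o'\in O_b\) with \(\bigvee_og(o,o')=w\). Vertices \(o\) and \(o'\) are adjacent if \(g(o,o')\not\le\theta\).
\end{definitionA}

If \(t\sim_{ab}s\) and \(t_c(l)\le w\), then layer \(l\) of \(t\) lies below \(g\).

\begin{definitionA}[Pattern]
A pattern is a finite bipartite graph \(H\) in which some vertices are \emph{pinned} to elements of \(D\) and some pairs of distinct left vertices are \emph{marked}. It \emph{occurs} in \(G(s)\) if there is a side-preserving homomorphism \(H\rightarrow G(s)\) that sends each pinned vertex to its pin and each marked pair to two distinct vertices.
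\end{definitionA}

Assume that the vertices and edges of \(H\) are distinct numbers in \(\{1,\ldots,m\}\). Let \(E_v\) be the set of edges at \(v\). Put \(x(v)=a\) for a left vertex and \(x(v)=b\) for a right vertex. Define
\begin{align*}
\Oc_H:=\M_{ab}\Bigl(&\Cl_c\ \wedge\bigwedge_{v\text{ vertex}}\Pk_{x(v)c}(v,\{v\}\cup E_v)\ \wedge\bigwedge_{e\text{ edge}}[c{:}e]\not\le\theta\\
&\wedge\bigwedge_{v\text{ pinned to }n}[x(v){:}n,c{:}v]=w\ \wedge\bigwedge_{(v,v')\text{ marked}}\neg\Pk_{ac}(v,\{v,v'\})\Bigr).
\end{align*}

\begin{lemmaA}[Definability of patterns]\label{lem:occ}
The formula \(\Oc_H\) is true at \(s\) iff \(H\) occurs in \(G(s)\).
\end{lemmaA}
\begin{proof}
Let \(t\) be a witness, and let \(h(v)\) be the peak of \(t_{x(v)c}(\cdot,v)\). All layers indexed by vertices and edges lie below \(g\). In layer \(v\), the row or column \(h(v)\) has join \(w\), so \(h(v)\) is a vertex of \(G(s)\).

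Let \(e\) join the left vertex \(v\) to the right vertex \(v'\). Some entry \(t(o,o',e)\) is not below \(\theta\). Lemma \ref{lem:pk}, applied at both ends of \(e\), gives \(o=h(v)\) and \(o'=h(v')\). So \(h\) is a homomorphism. It respects the pins, because peaks are unique. If \(h(v)=h(v')\) for a marked pair, then \(\Pk_{ac}(v,\{v,v'\})\) is true at \(t\) by Lemma \ref{lem:pk}, a contradiction.

Conversely, let \(h\) be an occurrence. Let \(f_v\) be the restriction of \(g\) to the row or column \(h(v)\). Let \(f_e\) be the restriction of \(g\) to the single entry that is the image of \(e\). By Lemma \ref{lem:pk}, the layering by these functions is a witness. \qed
\end{proof}

\section{Proof of undecidability}
\label{sec:und}

A \emph{domino system} \(\mathcal T=(T,M_1,M_2)\) consists of a finite nonempty set of tiles and relations \(M_1,M_2\subseteq T\times T\). A tiling is a map \(\mathbb N^2\rightarrow T\) in which horizontally consecutive tiles are related by \(M_1\) and vertically consecutive tiles by \(M_2\). It is \emph{periodic} if it has some period \(q\ge1\) in both coordinates. The existence of a periodic tiling is a \(\Sigma^0_1\)-complete problem \cite{GK}; see also \cite[Section 3.1 and Appendix A]{BGG}.

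\begin{definitionA}[Grid]
A grid for \(\mathcal T\) is a nonempty set \(C\) with commuting maps \(\sigma_1,\sigma_2:C\rightarrow C\) and a map \(\lambda:C\rightarrow T\) such that \((\lambda(o),\lambda(\sigma_do))\in M_d\) for all \(o\in C\) and \(d\in\{1,2\}\).
\end{definitionA}

A tiling gives a countable grid, and a periodic tiling gives a finite one. Conversely, in a finite grid choose \(o\in C\) and \(q\ge1\) with \(\sigma_d^{2q}=\sigma_d^q\) for both \(d\). Then \((i,j)\mapsto\lambda(\sigma_1^{q+i}\sigma_2^{q+j}o)\) is a periodic tiling.

\subsection{The formula of a domino system}

We represent a step from \(o\) to \(\sigma_do\) by a path of length four in a bipartite graph. The \emph{left kinds} of vertices are the tiles and the symbols \(\mathit{mid}_1,\mathit{mid}_2\). The \emph{right kinds} are \(\mathit{out}_1,\mathit{out}_2,\mathit{in}_1,\mathit{in}_2\). For a left kind \(\kappa\) put \(x(\kappa)=a\) and \(\bar x(\kappa)=b\). For a right kind exchange the two agents. The \emph{demands} are the pairs
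\[
(\alpha,\{\mathit{out}_d\}),\quad(\mathit{out}_d,\{\mathit{mid}_d\}),\quad(\mathit{mid}_d,\{\mathit{in}_d\}),\quad(\mathit{in}_d,T),
\]
where \(\alpha\in T\) and \(d\in\{1,2\}\). A demand \((\kappa,\Lambda)\) is to mean that every vertex of kind \(\kappa\) has a neighbour of a kind in \(\Lambda\). Every kind is the first component of a demand.

Identify the kinds and the demands with distinct positive integers. The \emph{flag} of a kind \(\kappa\) is the named observation \(\kappa\) of agent \(\bar x(\kappa)\). A vertex of a pattern \emph{carries} \(\kappa\) if it is joined to a vertex pinned to this flag. A \emph{\(d\)-step} from \(v\) to \(v'\) is a path of length four whose inner vertices are new and carry \(\mathit{out}_d\), \(\mathit{mid}_d\), \(\mathit{in}_d\), in this order. The following finitely many patterns are \emph{forbidden}.
\begin{description}
\item[F1.] A \(d\)-step from a vertex carrying a tile \(\alpha\) to a vertex carrying a tile \(\beta\), where \((\alpha,\beta)\notin M_d\).
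\item[F2.] Left vertices \(v_0,\ldots,v_4\), each carrying some tile, with \(1\)-steps from \(v_0\) to \(v_1\) and from \(v_3\) to \(v_4\), with \(2\)-steps from \(v_1\) to \(v_2\) and from \(v_0\) to \(v_3\), and with the pair \((v_2,v_4)\) marked.
\end{description}

Choose \(m\) so that all kinds and demands are at most \(m\), and each forbidden pattern has at most \(m\) vertices and edges altogether. Let \(A_{\mathcal T}\) be the conjunction of the following formulas.
\begin{description}
\item[A1.] \(\Cl_c\ \wedge\ \bigwedge_{l=1}^m[c{:}l]\le w\ \wedge\ [c{:}\mathit{out}_1]=w\).
\item[A2.] \([c{:}\kappa]=\bot\ \vee\ \bigl(\Pk_{\bar x(\kappa)c}(\kappa,\{\kappa\})\wedge[\bar x(\kappa){:}\kappa,c{:}\kappa]=w\bigr)\), for each kind \(\kappa\).
\item[A3.] \(\In_{x(\kappa)c}(\kappa,\{\delta\})\wedge\In_{\bar x(\kappa)c}(\delta,\Lambda)\), for each demand \(\delta=(\kappa,\Lambda)\).
\item[A4.] \(\neg\Oc_H\), for each forbidden pattern \(H\).
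\end{description}
The formulas \(\Ex\), \(\Cl\), \(\Pk\), \(\Mt\), \(\Oc\), \(\In\) have modal depths \(1,2,2,3,3,4\). So \(A_{\mathcal T}\) has modal depth four. Formula A1 supplies the hypotheses of Lemmas \ref{lem:pk} and \ref{lem:incl} for A2 and A3.

\subsection{Correctness of the reduction}

\begin{lemmaA}[From a state to a grid]\label{lem:sound}
If \(A_{\mathcal T}\) is true at a state \(s\) of \(F(\vec O)\), then \(\mathcal T\) has a grid \(C\subseteq O_a\).
\end{lemmaA}
\begin{proof}
By A1, the layers \(1,\ldots,m\) of \(s\) lie below \(g\). For a kind \(\kappa\), put
\[
X_\kappa=\{o\in O_{x(\kappa)}:s_{x(\kappa)c}(o,\kappa)\not\le\theta\}.
\]
Let \(o\in X_\kappa\), and let \(\delta=(\kappa,\Lambda)\) be a demand. By the first half of A3 and Lemma \ref{lem:incl}, \(s_{x(\kappa)c}(o,\delta)=w\). Hence all elements of all the sets \(X_\kappa\) are vertices of \(G(s)\).

Since \(w\not\le\theta\), there is \(o'\in O_{\bar x(\kappa)}\) such that the entry of layer \(\delta\) determined by \(o\) and \(o'\) is not below \(\theta\). The second half of A3 gives \(\bigvee_{\kappa'\in\Lambda}s_{\bar x(\kappa)c}(o',\kappa')=w\). So \(o'\in X_{\kappa'}\) for some \(\kappa'\in\Lambda\), and \(o'\) is adjacent to \(o\). Thus the sets \(X_\kappa\) meet all demands.

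If \(X_\kappa\) is nonempty, then the second disjunct of A2 holds. The flag of \(\kappa\) is then a vertex of \(G(s)\), and by Lemma \ref{lem:pk} all entries of layer \(\kappa\) outside the row or column of the flag are at most \(\theta\). Hence every element of \(X_\kappa\) is adjacent to the flag.

Let \(C=\bigcup_{\alpha\in T}X_\alpha\). The set \(X_{\mathit{out}_1}\) is nonempty by A1, so the demands make \(C\) nonempty. For each \(o\in C\), choose a tile \(\lambda(o)\) with \(o\in X_{\lambda(o)}\). Choose also, for each \(d\), a walk from \(o\) through \(X_{\mathit{out}_d}\), \(X_{\mathit{mid}_d}\) and \(X_{\mathit{in}_d}\) to an element \(\sigma_do\) of \(C\).

By A4 and Lemma \ref{lem:occ}, no forbidden pattern occurs in \(G(s)\). The absence of F1 gives \((\lambda(o),\lambda(\sigma_do))\in M_d\). The absence of F2 gives \(\sigma_2\sigma_1o=\sigma_1\sigma_2o\). \qed
\end{proof}

\begin{lemmaA}[From a grid to a state]\label{lem:complete}
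If \(\mathcal T\) has a finite (countable) grid, then \(A_{\mathcal T}\) is true at a state of some \(F(\vec O)\), where \(O_a\) and \(O_b\) are finite (countable) and \(O_c=D\).
\end{lemmaA}
\begin{proof}
Form a bipartite graph \(G\) as follows. Each \(o\in C\) is a left vertex of kind \(\lambda(o)\). For each \(o\) and \(d\), add a path of length four from \(o\) to \(\sigma_do\), with new inner vertices of kinds \(\mathit{out}_d\), \(\mathit{mid}_d\), \(\mathit{in}_d\). The left and right vertices introduced so far are the unnamed observations of \(a\) and \(b\). Finally, join each of them to the flag of its kind. Flags themselves have no kind.

Put \(s(0,0,0)=\top\). In layer \(\kappa\), put \(w\) on the edges between the vertices of kind \(\kappa\) and their flag. In layer \(\delta=(\kappa,\Lambda)\), put \(w\) on the edges between vertices of kind \(\kappa\) and vertices of a kind in \(\Lambda\). All other entries are \(\bot\).

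Formulas A1 and A2 hold by Lemmas \ref{lem:closed} and \ref{lem:pk}. The family \(s_{x(\kappa)c}(\cdot,\kappa)\) equals \(w\) on the vertices of kind \(\kappa\), and \(\bot\) elsewhere. Since \(G\) meets all demands, A3 holds by Lemma \ref{lem:incl}.

The graph \(G(s)\) is \(G\) together with the isolated edge \((0,0)\). The neighbours of a flag are exactly the vertices of its kind. So an occurrence of a \(d\)-step between vertices that carry tiles leads from some \(o\in C\) to \(\sigma_do\). As \(C\) is a grid, no forbidden pattern occurs, and A4 holds by Lemma \ref{lem:occ}. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}, part 4]
The problem is in \(\Pi^0_1\), because each finite full model can be checked effectively.

Choose distinct agents \(a,b\in P\) and a third agent \(c\). Give each further agent one named observation. The map \(s\mapsto s_{abc}\) sends \(F(\vec O)\) onto the full model for \(a,b,c\), since a state \(t'\) of the latter is the image of \(t(o)=t'(o_{abc})\). The map preserves the local states of all groups \(I\subseteq\{a,b,c\}\). It therefore preserves the truth value of \(A_{\mathcal T}\).

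By Lemmas \ref{lem:sound} and \ref{lem:complete}, the formula \(\neg A_{\mathcal T}\) holds in the full models of all \(P\)-extensions iff \(\mathcal T\) has no finite grid, that is, no periodic tiling. This proves \(\Pi^0_1\)-hardness. A computable cutoff, or a sound and complete recursively enumerable proof system, would make the problem decidable. \qed
\end{proof}

\begin{corollaryA}[Infinitely many observations]
Let \(|N|\ge3\). A finite lattice \(R\) is distributive iff every observational formula that is satisfiable in a full model with possibly infinite observation sets is also satisfiable in a full model with finite ones.
\end{corollaryA}
\begin{proof}
If \(R\) is distributive, apply Lemma \ref{lem:merge}. Otherwise, take a domino system \(\mathcal T\) that has a tiling but no periodic tiling \cite{Berger}. By Lemmas \ref{lem:sound} and \ref{lem:complete}, and the passage to further agents given above, \(A_{\mathcal T}\) is satisfiable in a full model with countable observation sets and in none with finite ones. \qed
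\end{proof}

\section{Proof of the cutoff for arbitrary models}
\label{sec:arb}

\begin{proof}[of Theorem \ref{thm:arb}]
Let \(A\) be satisfied in a model with total result \(r\). If \(r=\bot\), the model has one state, and no unnamed observations are needed. So let \(r\ne\bot\).

We first take a standard filtration. The \emph{type} of a state is the set of formulas of \(\Phi\) true at it. Let \(W\) be the set of types realised in the model. For \(I\ne N\), write \(u\approx_Iv\) if \(u\) and \(v\) agree on the formulas \(K_{I'}B\in\Phi\) with \(I'\subseteq I\), and on the atoms about joint observations of groups \(I'\subseteq I\). Let \(\approx_N\) be equality.

These equivalences become finer as \(I\) grows, and \(\approx_\emptyset\) is universal. States related by \(\sim_I\) have types related by \(\approx_I\). If \(K_IB\in u\) and \(u\approx_Iv\), then \(B\in v\). By induction, a formula of \(\Phi\) is true at \(u\) in the Kripke model \((W,\approx_I)\) iff it belongs to \(u\).

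It remains to realise this Kripke model by states \(s^u\). Give each agent a new observation \(*\). For \(o\in\prod_x(D_x\cup\{*\})\), let \(s^u(o)\) be the result that \(u\) assigns to the joint observation obtained from \(o\) by deleting the stars. Deleting a coordinate can only increase a result. So the projection of this block to a group \(I'\) is given by the same rule, and it depends only on the \(\approx_{I'}\)-class of \(u\).

For each nonempty group \(I\) and each \(\approx_I\)-class \(X\), give every agent two more observations. They span a block \(\{0,1\}^N\). On this block, put \(s^u(o)=r\) if \(\sum_{x\in I}o_x\) is odd and \(u\in X\), or if it is even and \(u\notin X\). All remaining entries of \(s^u\) are \(\bot\). If \(I\not\subseteq I'\), the projection of the block to \(I'\) is constantly \(r\). If \(I\subseteq I'\), it records exactly whether \(u\in X\).

Hence \(s^u\sim_{I'}s^v\) iff \(u\approx_{I'}v\), and \(s^u\) satisfies exactly the atoms over \(\vec D\) that belong to \(u\). With the valuation read from the types, the states \(s^u\) form a correlation model in which \(A\) is satisfied. Each agent has at most \(1+2\cdot2^{|N|}\cdot2^{|\Phi|}\) unnamed observations. \qed
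\end{proof}

\section*{Conclusions}

For observational formulas in full models, distributivity of the finite lattice of results determines how much unmentioned observations can matter. Over a distributive lattice, one additional observation per agent represents all of them, and uniform truth for two or more agents is PSPACE-complete.

Over every other finite lattice, three agents, two of them with unmentioned observations, suffice to describe periodic tilings without any atomic propositions. No effective proof system can then capture the formulas that hold for all finite observation sets, although the question is decidable for each fixed choice of these sets.

\end{document}
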